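# PAC Continuous State Online Multitask Reinforcement Learning without Resets: The Cost of Transfer Is Set by the Capacity of the Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that meets many related tasks ought to get better at them. Existing PAC guarantees for continuous states require a bounded diameter, nearly identical dynamics within each cluster of tasks, and tasks long enough to cover the state space. We remove all three requirements. We assume that the optimal Q-functions fall into $C$ approximate clusters, and that each transition kernel, viewed as a channel, has capacity at most $m$. For a noisy system in $d$ dimensions, $m=O(d)$. Dynamics may be irreversible and different in every task.

We give an algorithm that makes $\tilde O(H^{2/3}m^{1/3})$ mistakes per task of length $H$, plus a one-time cost linear in the covering number and quasi-polynomial in $H$ and the number of actions. The per-task rate is optimal up to logarithms, and a quasi-polynomial factor is unavoidable. Without a bound on capacity, transfer can be impossible even for two well separated MDPs with Lipschitz Q-functions and small diameter.

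**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A tutor or a treatment planner meets each person once, for a limited time, and cannot undo its decisions. No single interaction reveals much of the state space, and two people who need the same treatment need not respond to it in the same way. We ask how well a reinforcement learning (RL) agent can do over a series of such tasks.

Liu, Guo and Brunskill [8] introduced probably approximately correct (PAC) multitask RL for continuous states. Their algorithm, COMRLI, explores some tasks completely and clusters them. It identifies each later task by returning repeatedly to an informative state. Tasks must therefore be longer than the covering number, which is typically exponential in the dimension, and must have bounded diameter. The authors regard the diameter as their strongest assumption. They also observe that it would be attractive to cluster tasks sharing only a Q-function, but that their identification procedure would then fail.

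We determine what is possible without these restrictions. The governing quantity is the amount of information $m$ that a state can carry about the past. Our results are as follows.

1. After a one-time cost, $\tilde O(H^{2/3}m^{1/3})$ mistakes per task suffice. This needs no resets, diameter, gap between clusters or shared dynamics, and an adversary may choose the tasks. In a noisy continuous system, tasks need only be long compared with the *dimension*.
2. This rate is optimal up to logarithms. In particular, a vanishing fraction of mistakes can be guaranteed exactly when $H$ is large compared with $m$, up to logarithms.
3. A small diameter cannot replace bounded capacity. Our example also shows that Theorem 1 of [8] needs a hypothesis on the dynamics beyond those stated there.
4. The quasi-polynomial factor in our one-time cost cannot be made polynomial.

The difficulty is that testing a hypothesis can destroy the opportunity to test it again. Our algorithm, DECOY, surrounds each real test with tests of random hypotheses and discards their results. An environment of bounded capacity cannot remember them all, so it must leave most hypotheses open to further testing.

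## 2. RELATED WORK

The closest work is [8], which builds on the discrete analysis of Brunskill and Li [2]. Adversarial task sequences were treated in [3, 10], again under separation and diameter assumptions and with tasks longer than the number of states. Brunskill and Li [3] leave unresolved how to transfer reliably without the diameter and length assumptions. Nguyen and Mehta [10] show that identification can fail in non-communicating MDPs. Our algorithm does not have to identify the task.

When the candidate models are known in advance, no diameter is needed for PAC learning [7], and regret under separation is studied in [9]. We must learn the candidates from the short tasks themselves. Work on latent MDPs does so for finitely many states and $C$ models, with complexity polynomial in the numbers of states and actions for fixed $C$ [5, 6]. That work competes with the best policy that does not know the task. We compete with each task's own optimal policy, in a setting where no model need ever recur.

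Several ingredients are borrowed. Our duels adapt the Monte Carlo comparisons of [8], and devoting random tasks to exploration follows [3]. Evaluating many strategies from random actions follows [4], and the updates across tasks are multiplicative weights [1]. Lemma 4 is a sequential version of the familiar principle that a small memory says little about a random coordinate of its input (see, for example, [11]). Converting an information bound into a bound on bias is in the spirit of [13]. Hiding information by matching the law of a mixture is a standard lower bound method, used in [5].

## 3. PROBLEM SETTING

All tasks share a measurable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a discount $\gamma\in[0,1)$ and a length $H\ge2$. Each task is a Markov decision process (MDP) with its own initial distribution, rewards and transition kernel $p$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$.

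The agent follows one trajectory of $H$ steps in each of $T$ tasks. An adversary may choose each task after seeing all earlier trajectories.

Fix $\epsilon\in(0,1)$. A step is a *mistake* if $V^*(s)-Q^*(s,a)>\epsilon$, where $V^*$ and $Q^*$ are the optimal discounted values of the current task. We bound the expected total number of mistakes.

This also controls the value-based criterion of [8]. If the agent is regarded as acting optimally after step $H$, its loss in value is the expected discounted sum of its future action gaps. By Markov's inequality, the expected number of steps with value loss above $2\epsilon/(1-\gamma)$ is at most $1/\epsilon$ times the expected number of mistakes.

## 4. ALGORITHM

DECOY maintains a distribution $P$ over *committees*, which are lists of $C$ candidate Q-functions, and a distribution $G$ over single functions, called *challengers*. Most tasks are used to act well. The others are used to move $G$ toward challengers that committees fail to refute, and $P$ away from committees that get refuted.

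### 4.1 Assumptions and definitions

Put $\alpha=\epsilon/5$ and $\beta=\alpha(1-\gamma)/16$. A function is *accurate* for a task if it is within $\beta$ of that task's $Q^*$ in the supremum norm. We make two assumptions, with $\mathcal F$, $C$ and $m$ known.

1. There is a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$, and there are unknown $f_1,\dots,f_C\in\mathcal F$, such that some $f_c$ is accurate for each task.
2. For each task there is a probability measure $\nu$ with $\mathrm{KL}(p(\cdot|s,a)\,\|\,\nu)\le m$ for all $(s,a)$.

The first assumption covers the Lipschitz setting of [8]. Suppose each $Q^*$ is within $\beta/4$ of one of $C$ functions into $[0,1]$ with Lipschitz constant $L$. Cover $\mathcal S\times\mathcal A$ by $N$ balls of radius $\beta/(4L)$, and round the values at their centers down to multiples of $\beta/2$. The resulting piecewise constant class has $\ln|\mathcal F|\le N\ln(1+2/\beta)$.

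The second assumption bounds the Shannon capacity of the kernel [12]. The measure $\nu$ is unknown and may depend on the task. A finite MDP satisfies it with $m=\ln|\mathcal S|$. If $s'$ is an arbitrary function of $(s,a)$ with values in $[-1,1]^d$, plus noise $\mathcal N(0,\sigma^2I)$, then $\nu=\mathcal N(0,(1+\sigma^2)I)$ gives $m=\frac d2\ln(1+\sigma^{-2})$. Clipping $s'$ back to the cube does not increase the capacity.

The parameters of the algorithm are

$$h=\Big\lceil\frac{\ln(8/\alpha)}{1-\gamma}\Big\rceil,\qquad K=\Big\lceil\frac{64C\ln(CH)}{\alpha^2}\Big\rceil,\qquad m'=m+\ln(H+2),$$

$$\Lambda=(CK)^{2/3}(H^2hm')^{1/3},\qquad \ell=\Big\lceil\frac{\Lambda}{CK}\Big\rceil,\qquad J=\Big\lceil\frac H\ell\Big\rceil+K,\qquad \rho=\frac{Jm'}{\ell}.$$

We assume $\Lambda\le H/9$, since otherwise Theorem 1 holds for any algorithm. Then $hCK\le H$ and $\Lambda\ge CK$, from which

$$CK\ell\le2\Lambda,\qquad H\le\ell J\le2H,\qquad hJ^2m'\le4\Lambda,\qquad hK\le\Lambda,\qquad \rho<1. \tag{1}$$

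**Definition 1.** Functions $f,f'$ *disagree* at $s$ if $|f(s,a)-f'(s,a)|>\alpha$ for some $a$. A *duel* between them at $s$ uses the first such action $a$. Call the function with the larger value *high*, and let $v$ be the average of the two values. Take $a$, follow the greedy policy of the high function for $h-1$ steps, and let $R$ be the discounted return. The high function scores $R-v$ and the other scores $v-R$.

**Definition 2.** A committee $\theta\in\mathcal F^C$ starts each task with all members *active*, each holding an account of zero. It is *split* at $s$ if two active members disagree there. An *internal duel* is a duel between the first such pair. Each contestant adds its score to its account and pays a fee of $\alpha/8$. Members with accounts at or below $-b$, where $b=4\ln(CH)/\alpha$, are then deactivated one at a time, except that the last active member is always kept.

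**Definition 3.** A function $g$ *challenges* $\theta$ at $s$ if $\theta$ is not split at $s$ and $g$ disagrees there with every active member.

### 4.2 Ordinary Tasks

An ordinary task has an *owner* $\theta\sim P$ and consists of $J$ *windows*. Once per window the owner is inspected, and it holds an internal duel if it is split. The *transcript* $\tau$ lists the inspected states, whether a duel took place at each, and the states, actions and rewards of those duels.

A committee is *consistent* with $\tau$ if, as owner, it would have dueled at exactly the same inspections and taken the same actions. The transcript determines the accounts and active members of every consistent committee. Let $P_\tau$ be $P$ conditioned on consistency. The distribution $P$ always has full support, so this is well defined.

A window consists of up to $\ell$ *turns*. Each turn has an *input*, which is either $\varnothing$ or a pair $(g,\theta')$.

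- If the input is $(g,\theta')$ and $g$ challenges $\theta'$ at the current state, the turn is a duel between $g$ and a uniformly random active member of $\theta'$. No account changes.
- Otherwise the turn is a *routine step*. We draw a fresh $\theta''\sim P_\tau$ and take the greedy action of its first active member.

A *random input* is $\varnothing$ with probability $1-\rho$ and is drawn from $G\times P_\tau$ otherwise. Duels caused by random inputs are the decoys.

> **Algorithm 1** Ordinary window with owner $\theta$
>
> 1. Draw $I$ uniformly from $\{1,\dots,\ell\}$.
> 2. Play turns $1,\dots,I-1$ with independent random inputs.
> 3. Inspect $\theta$. If it is split at the current state, hold an internal duel and go to line 5.
> 4. Play turns $I,\dots,\ell$ with independent random inputs.
> 5. Append the record of the inspection to $\tau$.

The *position* $x$ is the current state together with the number of steps used. Once fewer than $h$ steps remain, the position becomes $\bot$ and those steps are played arbitrarily. At $\bot$, turns and inspections do nothing, and no committee is split or challenged.

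### 4.3 Trials and Audits

The weights are updated according to the following hypothetical experiment.

**Definition 4.** In the *trial* $(\theta,g)$ the owner is $\theta$, and $j_0$ is uniform on $\{1,\dots,J\}$. Windows before $j_0$ are ordinary. Windows from $j_0$ on are *forced*, meaning that the input of turn $I$ is $(g,\theta)$. A duel caused by a forced input is a *challenge*. The trial stops after $K$ challenges or $J$ windows.

The trial *opens* if window $j_0$ contains a challenge. An opened trial is *unfinished* if it has fewer than $K$ challenges. It is *won* if it has $K$ challenges and, in them, $g$ has positive total score against each member still active. We write $O(\theta,g)$, $U(\theta,g)$ and $W(\theta,g)$ for the probabilities of these three events.

An *audit* estimates $U$ and $W$ for all pairs at once. It runs like a trial but has no owner. At turn $I$ of each window it does one of two things.

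- With probability $1-1/J$ it *passes*. It records that there was no internal duel, and uses a random input before window $j_0$ and the input $\varnothing$ from then on.
- Otherwise it draws a uniform label from $\{0,\dots,C\}$ and takes $h$ uniformly random actions. Label $0$ is treated as an internal duel, which is recorded and ends the window. Label $c\ge1$ is treated as a challenge against member $c$, with no internal duel.

The audit is abandoned if no committee is consistent with its transcript.

For each $(\theta,g)$, read the audit as a possible run of that trial, up to the point where the trial would stop. Let $L(\theta,g)$ be the likelihood ratio of this run under the trial relative to the audit. The two processes differ only in their choices at turn $I$, so the unknown MDP cancels and $L$ is computable. A trial has at most $K$ challenges and, by Lemma 2 below, at most $K$ internal duels. Since $(1-1/J)^{-J}\le4$,

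$$L(\theta,g)\le B:=4\big(J(C+1)A^h\big)^{2K}.$$

The quantities $\hat U=L\cdot\mathbf 1\{\text{unfinished}\}$ and $\hat W=L\cdot\mathbf 1\{\text{won}\}$ are unbiased estimates of $U$ and $W$. Below, a distribution in an argument denotes averaging over it.

> **Algorithm 2** DECOY
>
> Start with $P$ uniform on $\mathcal F^C$ and $G$ uniform on $\mathcal F$. For each task:
>
> 1. With probability $1-1/H$, draw $\theta\sim P$ and run $J$ ordinary windows.
> 2. Otherwise run an audit, and set $y(g)=(\hat U+\hat W)(P,g)/B$ and $w(\theta)=\hat W(\theta,G)/B$. Multiply $G(g)$ by $1+y(g)$ and $P(\theta)$ by $1-w(\theta)/2$, then normalize.

### 4.4 Motivation for Using Decoys

Suppose the agent often errs in some task. Then an accurate function often has the chance to challenge the owner. If the trial finishes, the accurate function wins and we learn that the owner was wrong. The danger is that the first challenge leads to states where no further challenge is possible.

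Decoys make this unlikely for a challenger drawn from $G$, because its challenges look like the many decoys around them. Rewarding $G$ for unfinished trials then extends the guarantee, on average over tasks, to the particular functions $f_1,\dots,f_C$.

## 5. THEORETICAL GUARANTEES

**THEOREM 1.** *Under Assumptions 1 and 2, the expected number of mistakes of DECOY in $T$ tasks is at most*

$$c_0\,T\Lambda+3\,(4CHA^h)^{2K+2}\ln|\mathcal F|,$$

*where $c_0$ is an absolute constant and*

$$\Lambda=\tilde O\!\left(\Big(\frac C\epsilon\Big)^{4/3}\Big(\frac{1+m}{1-\gamma}\Big)^{1/3}H^{2/3}\right).$$

The per-task term has no dependence on $\mathcal F$, the covering number or the number of actions. The second term does not depend on $T$. For fixed $C,\epsilon,\gamma$ and Lipschitz Q-functions it is $N\cdot(AH)^{O(\log H)}$.

To compare with [8], consider a noisy system in $d$ dimensions with the other parameters fixed. COMRLI needs $H\ge N=e^{\Theta(d)}$. The long-run fraction of mistakes of DECOY is $\tilde O((d/H)^{1/3})$, so $H=d\,\mathrm{polylog}(d)$ suffices, and the one-time cost is then $Ne^{O(\log^2d)}$.

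### 5.1 Lemmas

We use convexity, the chain rule and data processing for relative entropy, and two further standard facts [12]. For a mixture $\bar q=\mathbb E q_\xi$ with $\mathbb E\,\mathrm{KL}(q_\xi\|\nu)<\infty$, and for bounded $u$,

$$\mathbb E\,\mathrm{KL}(q_\xi\|\bar q)=\mathbb E\,\mathrm{KL}(q_\xi\|\nu)-\mathrm{KL}(\bar q\|\nu), \tag{2}$$

$$\mathbb E_{q'}u\le\ln\mathbb E_qe^u+\mathrm{KL}(q'\|q). \tag{3}$$

Throughout this subsection the task and the distributions $P,G$ are fixed.

**LEMMA 1.** *Given the past, the score $X$ of an accurate contestant in a duel satisfies $\mathbb Ee^{-\alpha X/4}\le e^{-\alpha^2/32}$.*

PROOF. Let $f$ be the accurate contestant. If $f$ is high, each of its greedy actions has gap at most $2\beta$, so

$$\mathbb ER\ge f(s,a)-\beta-\frac{2\beta\gamma}{1-\gamma}-\gamma^h\ge v+\frac\alpha2-\frac\alpha8-\frac\alpha8.$$

Otherwise $\mathbb ER\le Q^*(s,a)\le v-\alpha/2+\beta$. In both cases $\mathbb EX\ge\alpha/4$. As $X$ lies in an interval of length one, Hoeffding's lemma gives $\mathbb Ee^{-\alpha X/4}\le e^{-\alpha^2/16+\alpha^2/128}$. □

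**LEMMA 2.**

*(a) An owner holds at most $K$ internal duels.*

*(b) If $g$ is accurate, then $O(\theta,g)\le U(\theta,g)+W(\theta,g)+1/H$ for every $\theta$.*

*(c) If $\theta$ has an accurate member, then $W(\theta,g)\le2/H$ for every $g$.*

PROOF. (a) Each internal duel lowers the sum of the accounts by $\alpha/4$, and no account falls below $-b-2$. Hence there are at most $4C(b+2)/\alpha\le K$ such duels.

(b) Fix a member $c$. Let $X_n$ be the total score of $g$ against $c$ in the first $n$ challenges. Put $Z_n=e^{-\alpha X_n/4}$ if the $n$th challenge occurs while $c$ is active, and $Z_n=0$ otherwise, with $Z_0=1$. An active member is the opponent with probability at least $1/C$. By Lemma 1,

$$\mathbb EZ_n\le\Big(1-\frac{1-e^{-\alpha^2/32}}C\Big)\mathbb EZ_{n-1}\le e^{-\alpha^2/(64C)}\,\mathbb EZ_{n-1}.$$

Thus $\mathbb EZ_K\le1/(CH)$. This bounds the probability that $K$ challenges occur, $c$ is still active, and $X_K\le0$. A union bound over $c$ proves (b).

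(c) Let $c$ be accurate. The argument of (b), applied to the scores of $c$, shows that the trial is won with $c$ still active with probability at most $1/(CH)$. If $Y$ is the account of $c$, then $e^{-\alpha Y/4}$ is a supermartingale, by Lemma 1 and the choice of fee. By Ville's inequality, $c$ is deactivated with probability at most $e^{-\alpha b/4}=1/(CH)$. □

The owner affects a sequence of ordinary windows only through the decisions recorded in $\tau$. The likelihood of the past given $\theta$ is therefore the indicator of consistency times a factor free of $\theta$. Consequently,

$$\text{at the start of each ordinary window, the law of the owner given the past is }P_\tau. \tag{4}$$

A *free window* consists of $\ell$ turns with random inputs and no inspection. Its positions $x_1,\dots,x_{\ell+1}$ form a Markov chain that depends on $\tau$ but not on the owner.

**LEMMA 3.** *If $g$ is accurate, the expected number of mistakes in an ordinary task is at most*

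$$h(K+1+J^2m')+\ell K+\ell J\,O(P,g).$$

PROOF. At most $K$ windows are cut short, so $J$ windows reach $\bot$. The internal duels and the final steps take at most $h(K+1)$ steps. Decoys take at most $h\rho\ell J=hJ^2m'$ steps in expectation.

Consider a routine step at which $\theta''$ is neither split nor challenged by $g$. At this state some active member is within $\alpha$ of $g$ on all actions, so every active member is within $2\alpha+\beta$ of $Q^*$. The chosen action has gap at most $4\alpha+2\beta\le\epsilon$.

An ordinary window agrees with a free window until it is cut short. Its expected number of routine mistakes is therefore at most

$$\sum_{i=1}^{\ell}\Pr(\theta''\text{ is split or challenged by }g\text{ at }x_i).$$

By (4) we may replace $\theta''$ by the owner. For window $j$, the sum then equals $\ell$ times the probability of an internal duel in that window, plus $\ell$ times the probability that the trial opens given $j_0=j$. Sum over $j$ and apply Lemma 2(a). □

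The next lemma is the only use of Assumption 2. Fix $\tau$ and $x_1$. In the free window, let $q_i(\cdot|x)$ be the law of $x_{\ell+1}$ given $x_i=x$. Let $q_i(\cdot|x,\xi)$ be that law when the input of turn $i$ is set to $\xi$. Define

$$\kappa(\xi)=\frac1\ell\sum_{i=1}^{\ell}\mathbb E\,\mathrm{KL}\big(q_i(\cdot|x_i,\xi)\,\big\|\,q_i(\cdot|x_i)\big).$$

**LEMMA 4.** *For $\xi\sim G\times P_\tau$ we have $\mathbb E\,\kappa(\xi)\le1/J$.*

PROOF. Let $\nu'$ choose uniformly among $\bot$ and the step counts $0,\dots,H$, drawing the state from $\nu$ in the latter cases. The position and input of a turn determine its length. Given the position and input of the last turn, $x_{\ell+1}$ is therefore either $\bot$, or has a fixed step count and a state drawn from a mixture of laws $p(\cdot|s,a)$. Hence $\mathrm{KL}(q_\ell(\cdot|x,\xi)\|\nu')\le m'$. By convexity the same bound holds for all the laws $q_i$.

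Put $D_i=\mathbb E\,\mathrm{KL}(q_i(\cdot|x_i)\|\nu')$ for $i\le\ell$, and $D_{\ell+1}=m'$. Let $\xi_i$ be the random input of turn $i$. By (2),

$$\mathbb E\,\mathrm{KL}\big(q_i(\cdot|x_i,\xi_i)\|q_i(\cdot|x_i)\big)=\mathbb E\,\mathrm{KL}\big(q_i(\cdot|x_i,\xi_i)\|\nu'\big)-D_i\le D_{i+1}-D_i.$$

For $i<\ell$ the inequality holds because $q_i(\cdot|x_i,\xi_i)$ is a mixture of the laws $q_{i+1}(\cdot|x_{i+1})$. The right sides sum to at most $m'$. The input $\xi_i$ is independent of $x_i$, and with probability $\rho$ it is drawn from $G\times P_\tau$. Thus $\rho\ell\,\mathbb E\kappa(\xi)\le m'$, and $\rho\ell=Jm'$. □

**LEMMA 5.** $U(P,G)\le13K/J$.

PROOF. Write $z=(g,\theta,\tau,x)$ for the configuration at the start of a window. Let $\Pi$ and $\Pi'$ be the transition kernels on configurations of an ordinary and a forced window. Write $\kappa(z)$ for $\kappa((g,\theta))$ computed from $\tau$ and $x$.

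Both kernels can be generated from a triple $(I,x_I,x_{\ell+1})$, where $x_{\ell+1}$ has conditional law $q_I(\cdot|x_I)$ for $\Pi$ and $q_I(\cdot|x_I,(g,\theta))$ for $\Pi'$. The same randomized map is then applied. If $\theta$ is split at $x_I$, it runs the internal duel from $x_I$ and ignores $x_{\ell+1}$. Otherwise it records the inspection and moves to $x_{\ell+1}$. The pair $(I,x_I)$ has the same law in both cases, so the chain rule and data processing give

$$\mathrm{KL}\big(\Pi'(\cdot|z)\,\|\,\Pi(\cdot|z)\big)\le\kappa(z). \tag{5}$$

Starting from $z$, force all of the windows $j,\dots,J$ without stopping early, and let $n$ be the number of challenges. Define $u_j(z)=\mathbb E(1-1/K)^n\in[0,1]$, with $u_{J+1}=1$. For a single forced window from $z$ to $z'$, define

$$\sigma_j(z)=\mathbb E\big[\mathbf 1\{\text{the window contains a challenge}\}\,u_{j+1}(z')\big].$$

Then $\Pi'u_{j+1}=u_j+\sigma_j/K$. By (3), (5) and $e^t\ge1+t$,

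$$\Pi e^{u_{j+1}}\ge e^{u_j+\sigma_j/K-\kappa}\ge e^{u_j}+\sigma_j/K-e\kappa.$$

Now let $z_1,\dots,z_{J+1}$ follow the ordinary kernel, with $(g,\theta)\sim G\times P$. This chain never uses $g$. By (4), the law of $(g,\theta)$ given $(\tau,x)$ is $G\times P_\tau$, so Lemma 4 gives $\mathbb E\kappa(z_j)\le1/J$. Taking expectations in the last display and telescoping,

$$\sum_{j=1}^J\mathbb E\sigma_j(z_j)\le(2e-1)K.$$

Finally, $(1-1/K)^n\ge1/e$ for $n<K$. Given $j_0=j$, the trial is therefore unfinished with probability at most $e\,\mathbb E\sigma_j(z_j)$. Average over $j$ and use $e(2e-1)<13$. □

### 5.2 Proof of Main Theorem

PROOF. Index all quantities by the task $t$, and set $y_t=w_t=0$ in ordinary tasks. These vectors have entries in $[0,1]$. Let $\theta^*=(f_1,\dots,f_C)$.

Give each challenger initial weight one. The final unnormalized weight of $g$ is at least $\exp(\frac12\sum_ty_t(g))$, and the total weight is at most $|\mathcal F|\exp(\sum_ty_t(G_t))$. Likewise, the final weight of $\theta^*$ is at least $\exp(-\sum_tw_t(\theta^*))$, and the total is at most $|\mathcal F|^C\exp(-\frac12\sum_tw_t(P_t))$. Hence

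$$\sum_ty_t(g)\le2\sum_ty_t(G_t)+2\ln|\mathcal F|,\qquad \sum_tw_t(P_t)\le2\sum_tw_t(\theta^*)+2C\ln|\mathcal F|.$$

Given the past and the current task, $y_t(g)$ has mean $(U_t+W_t)(P_t,g)/(HB)$, and $w_t(\theta)$ has mean $W_t(\theta,G_t)/(HB)$. The second inequality and Lemma 2(c) give

$$\mathbb E\sum_tW_t(P_t,G_t)\le\frac{4T}H+2CHB\ln|\mathcal F|.$$

The first inequality and Lemma 5 then give, for every $c$,

$$\mathbb E\sum_t(U_t+W_t)(P_t,f_c)\le\frac{26KT}J+\frac{8T}H+6CHB\ln|\mathcal F|.$$

Let $g_t\in\{f_1,\dots,f_C\}$ be accurate for task $t$. All the summands are nonnegative, so summing over $c$ and applying Lemma 2(b) yields

$$\mathbb E\sum_tO_t(P_t,g_t)\le\frac{26CKT}J+\frac{9CT}H+6C^2HB\ln|\mathcal F|.$$

Audits contribute at most $T$ mistakes in expectation. By Lemma 3, the expected total is at most

$$T\Big(1+h(K+1+J^2m')+27CK\ell+\frac{9C\ell J}H\Big)+6C^2\ell JHB\ln|\mathcal F|.$$

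By (1), the first term is at most $c_0T\Lambda$. The second is at most $12C^2H^2B\ln|\mathcal F|$, and $B\le4(4CHA^h)^{2K}$. □

## 6. LOWER BOUNDS

All three lower bounds use independent, identically distributed tasks, with $\gamma=0$ and $\epsilon=1/8$. Thus $Q^*$ is the mean reward. There are $n$ actions called *arms* and a *safe* action that pays $3/4$. Unless stated otherwise, an arm pays a fair coin flip in $\{0,1\}$.

In the first two constructions the state displays a set of *available* arms, and unavailable arms pay $0$. Let $f_0$ be this reward function. For an arm $a^*$, let $f^+$ and $f^-$ agree with $f_0$, except that $a^*$, when available, pays $1$ and $0$ respectively.

These functions are constant on $n+2$ known cells: one for each available arm, one for unavailable arms, and one for safe actions. Put distance $1$ between pairs in different cells and an arbitrarily small distance $\eta$ within cells. The functions are then $1$-Lipschitz, and the covering number is $n+2$ at every radius in $[\eta,1)$.

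### 6.1 The Per-Task Rate Is Optimal

**THEOREM 2.** *Let $1\le\mu\le H$ be an integer. For every algorithm and every $T$, there is a distribution over tasks with three optimal Q-functions and*

$$m\le\mu\ln(n+1)+3\ln(H+1)+\ln6$$

*on which the expected number of mistakes is at least $\frac T{64}\min\{n,\ \mu^{1/3}H^{2/3}\}$.*

With $n=H$, this matches Theorem 1 up to logarithms for all capacities from order $\ln H$ to order $H\ln H$.

PROOF. Put $r=\lceil(H/\mu)^{1/3}\rceil$ and $\omega=1/(8r)$.

*The reference process.* Rewards follow $f_0$, and all arms start available. Time is divided into phases. In each phase, each arm is secretly *fragile* with probability $\omega$, independently. Pulling an available fragile arm *breaks* it, making it unavailable. A phase ends after $\lceil H/r\rceil$ steps or $\mu$ breaks, and its remaining fragile arms then become unavailable.

The state displays the time, the phase number, the time within the phase, the arms broken in this phase, and the available set. It also displays a label in $\mathbb Z_3$, drawn uniformly and independently at each step.

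*The tasks.* Fix $a^*$. To draw a task, draw the whole table of fragilities, a uniform pad in $\mathbb Z_3$ for each time, and a sign in $\{+,-,0\}$ with probabilities $\omega/2,\omega/2,1-\omega$. Rewards follow $f^+$, $f^-$ or $f_0$ according to the sign.

Transitions follow the reference rules with one change. When $a^*$ is first pulled while available, its table entry for the current phase is replaced by "fragile" if the sign is nonzero, and by "not fragile" otherwise. A counter in $\mathbb Z_3$ records whether that pull has not occurred, occurred in this phase, or occurred earlier. The displayed label is the counter plus the pad.

Given the table, pads and sign, this is an MDP. Its reachable states are determined by the three clocks, the at most $\mu$ arms broken in this phase, the label and the availability of $a^*$. So there are at most $6(H+1)^3(n+1)^\mu$ of them. Let all other states, and those at time $H$, lead to the initial state. Taking $\nu$ uniform on the reachable states gives the stated capacity.

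*The observations do not depend on $a^*$.* Before the first pull of $a^*$, neither the sign nor the current table entry of $a^*$ has affected any observation. At that pull, the event that the sign is nonzero replaces the table entry and has the same probability. The reward is a fair coin whether or not this event occurs. If the arm breaks, the sign has no later effect. The pads make the labels independent and uniform. So under any strategy the observations have the reference law.

*Counting mistakes.* Choose $a^*$ uniformly. It is independent of all observations. Fix a task, and let $\bar n$ be the expected number of arm pulls in it. Every pull is a mistake, except a first pull of an available $a^*$ under sign $+$. The expected number of mistakes is thus at least $\bar n/2$, which suffices if $\bar n\ge\min\{n/8,\mu r^2\}$.

Otherwise, in the reference process:

- $a^*$ is pulled with probability at most $\bar n/n\le1/8$;
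- there are $\mu r$ or more breaks with probability at most $\omega\bar n/(\mu r)\le1/8$;
- $a^*$ is fragile in one of the first $2r$ phases with probability at most $1/4$.

With fewer than $\mu r$ breaks, fewer than $2r$ phases end. So with probability at least $1/2$, the arm $a^*$ stays available and is never pulled. On this event the sign has had no effect. It is therefore $+$ with probability $\omega/2$, in which case all $H$ steps are mistakes. This gives at least $H\omega/4\ge\mu^{1/3}H^{2/3}/64$ mistakes in expectation. Sum over tasks and fix the worst $a^*$. □

### 6.2 A Small Diameter Is Not Enough

**THEOREM 3.** *Let $n\le H$ be even and let $2^D\ge8TH$. For every algorithm there are two MDPs with the same deterministic transitions and with optimal Q-functions $f^+$ and $f^-$, in which every cell can be reached from anywhere within $D+2$ steps, such that $T$ tasks drawn uniformly from the two cause at least $Tn/16$ mistakes in expectation.*

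PROOF. Use two safe actions, regarded as bits. The state consists of the available set and a buffer of the last $D$ bits played. All arms start available, and a pulled arm becomes unavailable. Whenever playing a bit makes the buffer equal to a fixed password, all arms are restored. This gives the bound on reachability.

Choose $a^*$ and the password uniformly. Until the password is first entered, $a^*$ pays at most once per task, and the random sign makes that payment a fair coin. Up to that time the observations are those of a process with reward $f_0$ and no password. The password is therefore ever entered with probability at most $TH2^{-D}\le1/8$.

Without a password, with probability at least $1/4$ a given task has sign $+$ and $a^*$ is not pulled in its first $n/2$ steps. With the password, this event has probability at least $1/8$. On it, all $n/2$ steps are mistakes. □

This example satisfies the assumptions listed in [8], with two clusters, Q-gap $1$, Lipschitz constant $1$ and diameter at most $D+2$. Take $T=n$, $D=\lceil\ln^2n\rceil$ and $H=\tilde O(n)$ large enough for their length condition. Their Theorem 1, with failure probability $1/20$, would give $\tilde O(n)$ suboptimal steps.

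Their value-based criterion lowers our count by at most $2T$ in expectation. Indeed, before the first pull of $a^*$ in a $+$ task, a step has value at most $7/8$ unless $a^*$ is pulled with probability above $1/2$, and there are at most two such steps per task on average. The count restricted to the first $n/2$ steps of each task is at most $n^2/2$, so it exceeds $n^2/32$ with probability at least $1/16-o(1)$. This contradicts their bound. The cause is that their exploration routine applies the Lipschitz constant of $Q^*$ to the value functions of auxiliary MDPs, which is a further assumption on the dynamics.

### 6.3 The One-Time Cost Is Not Polynomial

**THEOREM 4.** *Let $H$ be sufficiently large and let $n\ge H^2$. There is a problem satisfying Assumptions 1 and 2, with $C=2$, $m=O(\ln H)$ and $\ln|\mathcal F|=O(H\ln n)$, and there is a number $T=n^{\Omega(\log H)}$, such that every algorithm makes at least $TH^{3/4}/4$ mistakes in expectation on some instance.*

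PROOF. Put $\omega=H^{-1/4}$ and $k=\lfloor\log_2(\beta/\omega)\rfloor$. All arms are always available. The state is the time together with a label in $\mathbb Z_{k+1}$, so $m=O(\ln H)$. Each time step has a *special* arm, chosen uniformly and independently, and shared by all tasks.

With probability $\omega$ a task is *rare*, and its special arms pay $1$. In any other task, after $j<k$ special pulls that have all paid $1$, the next special pull pays $1$ with probability

$$p_j=\frac{2^{-j-1}-\omega}{2^{-j}-\omega}.$$

After a special pull pays $0$, or after $k$ special pulls, these arms are fair. This requires a counter with $k+1$ values. As in Theorem 2, the label is the counter plus a random pad. In rare tasks the label is just the pad.

Since $|p_j-\frac12|\le\omega2^j\le\beta$, the function that treats all arms as fair is accurate for every task that is not rare. Let $\mathcal F$ consist of this function and the $n^H$ possible reward functions of rare tasks.

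For $j\le k$, the first $j$ special pulls all pay $1$ with probability $\omega+(1-\omega)p_0\cdots p_{j-1}=2^{-j}$. So the first $k$ special pulls of a task are independent fair coins. Until some task contains $k+1$ special pulls, the observations are independent of the special arms. That event therefore occurs within $T$ tasks with probability at most $T(H/n)^{k+1}$.

Take $T=\lfloor\frac\omega2(n/H)^{k+1}\rfloor=n^{\Omega(\log H)}$. With probability at least $\omega/2$, a given task is rare and has at most $k$ special pulls. It then contains at least $H-k\ge H/2$ mistakes. □

On this problem $\Lambda=\tilde O(H^{2/3})$. Any algorithm that attains this per-task rate must therefore pay a one-time cost of $n^{\Omega(\log H)}$, while Theorem 1 gives $n^{O(\log H)}$.

## 7. CONCLUSION AND FUTURE WORK

Tasks that share only an approximate optimal Q-function support transfer without resets, without a diameter bound, and without any task being long enough to learn by itself. The optimal cost per task is $H^{2/3}m^{1/3}$ up to logarithms, capped at $H$. In continuous spaces a small amount of transition noise is enough for transfer, whereas Lipschitz Q-functions and a small diameter are not.

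Our guarantees are statistical and hold in expectation. DECOY enumerates committees, so it is not computationally efficient. Its one-time cost is exponential in a polynomial of $C$, $1/\epsilon$ and $1/(1-\gamma)$, and we have not shown that the dependence of either term on these parameters is optimal. The lower bound of Theorem 2 uses many actions and dynamics that vary within a cluster, so narrower families of tasks may admit better rates.
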